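# Taylor Lyapunov Networks of Minimum Width and the Parity of the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many neurons per layer a Taylor Lyapunov network needs to approximate, by valid certificates, the Lyapunov functions of an $n$-dimensional system on a compact domain. Two facts suggest that the answer exceeds $n$: 1) the underlying perceptron has $\binom{n+2}{3}$ outputs, and 2) a scalar perceptron of width $n$ with a monotone activation is never positive definite. First, we prove that the minimum width is exactly $n$, for every $n\ge2$, every system with a Hurwitz linearization, and every nonaffine $C^2$ activation. With one neuron less, the certifiable fraction of the region of attraction can be arbitrarily small. Second, we show that prescribing the quadratic term makes the answer depend on parity. For monotone activations, it is $n$ in even dimension and $n+1$ in odd dimension, where width $n$ requires arbitrarily ill-conditioned quadratic terms. Finally, for the same activations and remainders of any order $d$, the minimum width is $n$ when $n$ is even and $d$ is odd, and $n+1$ otherwise.

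## 1 Introduction

A neural Lyapunov function certifies a region of attraction (RoA) only if it satisfies strict inequalities whose margins vanish at the equilibrium. The Taylor Lyapunov networks of Barreau and Bastianello (2024) secure these inequalities locally. They add to a quadratic Lyapunov function of the linearization a combination of cubic monomials, whose coefficients are the outputs of a multi-layer perceptron. Theorem 5 of that paper shows that such networks approximate Lyapunov functions on a compact domain, and remain valid certificates, once the number $N$ of neurons per layer is large enough. This leaves two questions.

First, how large must $N$ be if the depth is free? The existing proof approximates $\binom{n+2}{3}$ coefficient functions with a universal perceptron, whose width is at least its number of outputs. However, only one combination of these outputs matters, so much narrower networks might suffice.

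Second, does it help to train the quadratic term? One can instead solve a Lyapunov equation once and freeze the result. We will see that wide networks lose no approximation power this way. For the narrowest networks, the answer depends on whether $n$ is even or odd.

### 1.1 Related works

*Neural Lyapunov architectures.* Approximation guarantees are available for compositional networks (Grüne, 2021), Lyapunov-Net (Gaby et al., 2022), and neural solutions of Zubov's equation (Liu et al., 2025). Liu (2026) proves that anchored networks exhaust the RoA, including for some non-hyperbolic equilibria, with no bound on their width. Zhong et al. (2026) and Jongeneel (2026) obtain Lyapunov functions from learned changes of coordinates. We know of no earlier exact minimum width for a Lyapunov architecture.

*Minimum width.* With ReLU or another monotone activation, uniform approximation of scalar functions on $\mathbb R^n$ requires width $n+1$ (Hanin and Sellke, 2017; Johnson, 2019). For $m$ outputs, width $\max(n,m)$ is necessary (Cai, 2023) and $n+m+2$ is sufficient (Kidger and Lyons, 2020). Hwang (2023, 2025) gives geometric descriptions of the minimum width in the uniform and $C^1$ norms. Chu and Weinkove (2026) use antipodal arguments to prove the lower bound $n+\min(n,m)$ for monotone activations and $n\in\{2,3,4,7,8\}$. These lower bounds show that width $n$ cannot be reached by invoking the universality of the perceptron.

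*Networks and flows.* Narrow networks and flows can approximate diffeomorphisms (Hwang, 2023; Duan and Cai, 2023). We use a $C^1$ version of this principle as a tool and claim no novelty for it. Its proof uses Lie brackets in the manner of Andersén and Lempert (1992) and Cuchiero et al. (2020).

### 1.2 Contributions

We determine the minimum width under three criteria. The lower bound marked $*$ assumes a monotone activation, and the other statements hold for every nonaffine $C^2$ activation.

| Criterion | $n$ even | $n$ odd |
|---|---|---|
| Universality, quadratic term trained | $n$ | $n$ |
| Universality, quadratic term prescribed | $n$ | $(n+1)^*$ |
| Coverage arbitrarily close to 100% for all systems, in either setting | $n$ | $n$ |

The first two rows hold for each individual system. Our upper bounds write the remainder as the scalar product of a cubic vector field with an embedding of the domain. This is short in even dimension. In odd dimension it takes a new construction, which uses an ill-conditioned quadratic term. A degree argument shows that the ill-conditioning is unavoidable, and it also settles remainders of every order.

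### 1.3 Organization and notation

Sections 2 and 3 give the setting and the problems. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 discusses coverage, other orders, and examples, and Section 7 concludes.

The Euclidean norm is $\|\cdot\|$, the unit sphere is $\mathbb S^{n-1}$, and smooth means $C^\infty$. We write $L_fV=\nabla V\cdot f$ and $q_P(x)=\frac12x^\top Px$. A *form* is a homogeneous polynomial. In any even dimension, $J$ is a fixed orthogonal skew-symmetric matrix. An *embedding* of a compact set $C\subset\mathbb R^N$ is a map into $\mathbb R^N$ that is smooth near $C$, injective on $C$, and has an invertible Jacobian on $C$.

## 2 Preliminaries

Let $n\ge2$ and consider $\dot x=f(x)$, where $f:\mathbb R^n\to\mathbb R^n$ is Lipschitz.

**Assumption 1.** $f(x)=Ax+o(\|x\|)$ with $A$ Hurwitz.

Let $\mathcal P=\{P\succ0\mid A^\top P+PA\prec0\}$. For $P\in\mathcal P$, there is $m>0$ such that $L_fq_P\le-m\|x\|^2$ near the origin.

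The computational domain $\mathcal D$ is a compact convex set with $C^1$ boundary and $0\in\mathcal D^\circ$, such as a $p$-norm ball with $1<p<\infty$. Its exit set is $\Gamma=\{x\in\partial\mathcal D\mid f(x)\cdot\vec n(x)\ge0\}$, where $\vec n$ is the outward normal. The set $\mathcal R^*_{\mathcal D}$ consists of the points whose trajectories stay in $\mathcal D^\circ$ and converge to $0$.

**Definition 1.** A continuous $V:\mathcal D\to\mathbb R$ is a **Lyapunov function on $\mathcal D$**, written $V\in\mathcal V_{\mathcal D}$, if

1. $V(0)=0$, $V>0$ elsewhere, and $V\ge1$ on $\Gamma$;
2. $V$ is $C^1$ on the relatively open set $\{V<1\}\subseteq\mathcal D$, and $L_fV<0$ on $\{0<V<1\}$.

This is the notion of Barreau and Bastianello (2024), with differentiability required only below level $1$ so as to include Zubov-type functions. By their Theorem 2, $\mathcal R_{\mathcal D}(V)=\{x\in\mathcal D^\circ\mid V(x)<1\}$ lies in $\mathcal R^*_{\mathcal D}$. Indeed, $V$ decreases along a trajectory starting there, and a first contact with $\partial\mathcal D$ would occur in $\Gamma$. We call $V$ **maximal** if the two sets are equal. The ratio of their volumes is the **coverage** of $V$.

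We use the following converse theorem (Kurzweil, 1956; Khalil, 2002, Theorem 4.17).

**Theorem 1.** *Let $\mathcal O$ be an open neighborhood of $0$, and let $\Omega$ be the set of points whose trajectories stay in $\mathcal O$ and converge to $0$. Then $\Omega$ is open and carries a smooth positive definite function $U$ with compact sublevel sets and $L_fU<0$ on $\Omega\setminus\{0\}$.*

## 3 Problem statement

### 3.1 Networks of fixed width

**Assumption 2.** The activation $\psi:\mathbb R\to\mathbb R$ is $C^2$ and not affine.

Assumptions 1 and 2 hold throughout. A **perceptron of width $N$** is a map $T_{L+1}\circ\psi\circ T_L\circ\dots\circ\psi\circ T_0$. Here the $T_j$ are affine, the hidden spaces are $\mathbb R^N$, $\psi$ acts coordinatewise, and the depth is arbitrary.

**Definition 2** (Barreau and Bastianello, 2024). A **Taylor Lyapunov network** of width $N$ is a function
$$\hat V(x)=q_P(x)+\sum_{i_1+\dots+i_n=3}\hat R_i(x)\,x_1^{i_1}\cdots x_n^{i_n},$$
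where $P\in\mathcal P$ and the $\hat R_i$ are the outputs of one perceptron of width $N$. We write $\mathcal V_N(P)$ for these networks when $P$ is prescribed, and $\mathcal V_N=\bigcup_{P\in\mathcal P}\mathcal V_N(P)$.

If $H:\mathbb R^n\to\mathbb R^N$ is the output of the last hidden layer, then
$$\hat V(x)=q_P(x)+c_0(x)+c(x)\cdot H(x).\tag{1}$$
Choosing the output layer amounts to choosing arbitrary cubic forms $c_0$ and $c=(c_1,\dots,c_N)$. Padding with unused neurons gives $\mathcal V_N(P)\subseteq\mathcal V_{N+1}(P)$. The whole setting is preserved by linear changes of coordinates.

### 3.2 Problem formulation

**Definition 3.** Let $V\in\mathcal V_{\mathcal D}$, $\varepsilon>0$, and let $K\subseteq\{V<1\}$ be compact. An **$(\varepsilon,K)$-approximation** of $V$ is a function $\hat V\in\mathcal V_{\mathcal D}\cap C^1(\mathcal D)$ such that
$$\max_{\mathcal D}|V-\hat V|\le\varepsilon,\qquad\max_K\|\nabla V-\nabla\hat V\|\le\varepsilon.$$
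A family is **universal** if it contains such an approximation for all $V$, $\varepsilon$, and $K$.

Maximal functions exist by Lemma 1 below. Hence a universal family certifies every compact subset of $\mathcal R^*_{\mathcal D}$.

**Problem 1.** Find the least $N$ for which $\mathcal V_N$ is universal.

**Problem 2.** Given $P\in\mathcal P$, find the least $N$ for which $\mathcal V_N(P)$ is universal.

## 4 Universal approximation by narrow networks

We first reduce both problems to the construction of embeddings. We then treat prescribed and trained quadratic terms in turn.

### 4.1 Reduction to embeddings

**Definition 4.** A smooth positive definite $V:\mathbb R^n\to\mathbb R$ is **strict, with quadratic part $q_P$** ($P\in\mathcal P$), if $V=q_P$ near $0$, $V>1$ on $\Gamma$, and $L_fV<0$ on $\{x\in\mathcal D\mid0<V(x)\le1\}$. Its **remainder** is $V-q_P$.

The next lemma joins a local and a nonlocal Lyapunov function. This is a standard device (see, e.g., Andrieu and Prieur, 2010), and versions of part ii) appear in Barreau and Bastianello (2024) and Liu (2026).

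**Lemma 1.** *Let $P\in\mathcal P$.*

*i) Every $V\in\mathcal V_{\mathcal D}$ has, for all $\varepsilon$ and $K$, a strict $(\varepsilon,K)$-approximation with quadratic part $q_P$.*

*ii) For $\mathcal O=\mathcal D^\circ$, the function $U$ of Theorem 1 can be chosen equal to $q_P$ near $0$. For any diffeomorphism $\Phi:[0,\infty)\to[0,1)$, the function $W=\Phi\circ U$, extended by $1$, is a maximal Lyapunov function on $\mathcal D$.*

*Proof:* Put $q=q_P$ and $V_1=\gamma V$, with $\gamma>1$ close to $1$. The set $K'=K\cup\{V_1\le(1+\gamma)/2\}$ is a compact subset of $\{V<1\}$. Take $0<b<(\gamma-1)/8$ so small that $E=\{q\le2b\}\subset K'\cap\mathcal D^\circ$ and $L_fq<0$ on $E\setminus\{0\}$. Take $a\in(0,b)$ with $\{V_1\le2a\}\subset\{q<b\}$.

Choose smooth $\alpha,\beta$ with derivatives in $[0,1]$ such that

- $\alpha=0$ on $(-\infty,a/2]$ and $\alpha'=1$ on $[a,\infty)$;
- $\beta(s)=s$ for $s\le b$, and $\beta$ is constant on $[2b,\infty)$.

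A slight dilation of $V_1$, followed by a cutoff outside $\mathcal D$ and mollification, approximates $V_1$ uniformly on $\mathcal D$ and in $C^1$ on $K'$. We thus obtain a smooth $V_2$ with $|V_2-V_1|\le a/4$ on $\mathcal D$, $\|\nabla V_2-\nabla V_1\|\le a$ on $K'$, and $L_fV_2<0$ on $K'\cap\{V_1\ge a/4\}$. Set
$$\tilde V=\alpha(V_2)+\beta(q).$$
This function is positive definite and equals $q$ near $0$. Moreover, $|\tilde V-V_1|\le4b$ on $\mathcal D$. Hence $\tilde V>1$ on $\Gamma$ and $\mathcal D\cap\{\tilde V\le1\}\subseteq K'$.

On $K'$, both terms of $L_f\tilde V=\alpha'(V_2)L_fV_2+\beta'(q)L_fq$ are nonpositive. The second is negative if $0<q\le b$, and the first is negative if $q\ge b$. Thus $\tilde V$ is strict. Finally, $\nabla\tilde V-\nabla V_2$ vanishes on $\mathcal D\setminus E$. On $E$, its norm is at most $\|\nabla V_2\|+\|\nabla q\|$, which tends to $0$ with $b$ because $\nabla V(0)=0$. This proves i).

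For ii), replace $U$ by $\alpha(U)+\beta(q)$, with $b$ small and $\{U\le2a\}\subset\{q<b\}$. The same sign argument applies. Compactness of the sublevel sets makes $W$ continuous, and $\{W<1\}=\mathcal R^*_{\mathcal D}$. $\square$

We say that $R$ is **realizable at width $N$** if $R=c\cdot h$ on $\mathcal D$, where $c$ is a vector of $N$ cubic forms and $h:\mathcal D\to\mathbb R^N$ is a $C^1$ limit of perceptrons of width $N$.

**Lemma 2.** *If $V$ is strict with quadratic part $q_P$ and its remainder is realizable at width $N$, then $V$ is a $C^1(\mathcal D)$ limit of functions in $\mathcal V_N(P)\cap\mathcal V_{\mathcal D}$.*

*Proof:* By compactness, there is $m>0$ such that $V\ge m\|x\|^2$ on $\mathcal D$, $V\ge1+m$ on $\Gamma$, and $L_fV\le-m\|x\|^2$ on $\mathcal D\cap\{V\le1+m\}$. Write $V=q_P+c\cdot h$ and put $\hat V=q_P+c\cdot\hat h$, where $\hat h$ is a perceptron within $\eta$ of $h$ in $C^1(\mathcal D)$. Then
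$$|\hat V-V|+|L_f\hat V-L_fV|\le M\eta\|x\|^3\quad\text{on }\mathcal D,$$
with $M$ independent of $\eta$. For small $\eta$, $\hat V$ therefore satisfies Definition 1. $\square$

**Proposition 1.** *Let $N\ge2$. Every embedding of a compact convex set $C\subset\mathbb R^N$ is a $C^1(C)$ limit of perceptrons of width $N$.*

*Proof:* See Appendix A. $\square$

### 4.2 Prescribed quadratic term

The vector $Jx$ is orthogonal to $x$. We may therefore add a large multiple of it to $h$ without changing $x\cdot h$. This creates embeddings: for a smooth map $v$ on a compact convex set of even dimension, the mean value inequality gives
$$\mu>\max\|Dv\|\quad\Longrightarrow\quad x\mapsto\mu Jx+v(x)\text{ is an embedding}.\tag{2}$$

**Theorem 2.** *For every $P\in\mathcal P$, the family $\mathcal V_n(P)$ is universal if $n$ is even, and $\mathcal V_{n+1}(P)$ is universal if $n$ is odd.*

*Proof:* By Lemmas 1 and 2, it suffices to realize any smooth $R$ that vanishes near $0$. The map $v(x)=R(x)x/\|x\|^4$ is smooth. For even $n$, we have
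$$R(x)=\|x\|^2x\cdot\big(\mu Jx+v(x)\big),$$
and we apply (2) and Proposition 1. For odd $n$, we apply them to $h(x,z)=\mu J(x,z)+(v(x),0)$ on $\mathcal D\times[-1,1]$, and use $R(x)=\|x\|^2(x,0)\cdot h(x,0)$. $\square$

### 4.3 Trained quadratic term in odd dimension

Let $n$ be odd and write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. Once coordinates are chosen, we fix a cylinder $C=[-\rho,\rho]\times\{\|y\|\le\rho\}$ containing $\mathcal D$. The matrix $J$ now acts on $y$ only, and the remaining direction requires a monotonicity condition.

**Lemma 3.** *Let $h=(h_1,u)$, with values in $\mathbb R\times\mathbb R^{n-1}$, be smooth near $C$. Assume that, on $C$,*

*a) $u(t,\cdot)$ is an embedding for each $t$;*

*b) $t<t'$ and $u(t,y)=u(t',y')$ imply $h_1(t,y)\le h_1(t',y')$.*

*Then $h$ is a $C^1(C)$ limit of perceptrons of width $n$.*

*Proof:* For $s>0$, the map $(h_1+st,u)$ is injective. Its Jacobian determinant is $(s+\sigma)\det D_yu$, where $\sigma=\partial_th_1-D_yh_1(D_yu)^{-1}\partial_tu$ is the derivative of $h_1$ along the level curves of $u$. By b), $\sigma\ge0$ in the interior of $C$, and hence on $C$. Apply Proposition 1 and let $s\to0$. $\square$

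The construction rests on the identity
$$\|w\|^2-2y\cdot w=\|w-y\|^2-\|y\|^2.\tag{3}$$
It lets us encode the target in a small displacement $w-y$, which does not disturb monotonicity. The price is the term $-\|y\|^2$, which we cancel with the quadratic part.

**Theorem 3.** *If $n\ge3$ is odd, then $\mathcal V_n$ is universal.*

*Proof:* By Lemmas 1 and 2, it suffices to approximate a strict $V$ in $C^1(\mathcal D)$ by strict functions whose remainders are realizable at width $n$.

*Coordinates:* Since $n$ is odd, $A$ has a real eigenvector. Choose coordinates in which $V=\|x\|^2$ near $0$ and this eigenvector spans the $t$-axis. Then $A+A^\top\prec0$, and the $y$-component of $Ax$ is $A'y$, where $A'$ is a principal submatrix of $A$. In particular, $A'+A'^\top\prec0$.

Fix $\nu\in(0,1)$ such that $V>\nu\|x\|^2$ on a neighborhood of $C$, except at $0$. For every $\lambda\ge0$, the form
$$q_\lambda(x):=\nu\|x\|^2+\lambda\|y\|^2$$
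has its Hessian in $\mathcal P$.

*Lowering the quadratic part:* Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=0$ on $(-\infty,4]$ and $\vartheta=1$ on $[5,\infty)$. Near $C$, define the smooth functions
$$S=\vartheta(\|x\|/\delta)\sqrt{V-q_0},\qquad V_0=q_0+S^2.$$
We have $V_0=V$ for $\|x\|\ge5\delta$, which extends $V_0$ to $\mathbb R^n$. For small $\delta$ and $0<\|x\|\le5\delta$, the function $V_0=(\nu+(1-\nu)\vartheta^2)\|x\|^2$ is radial with positive radial derivative, and $x\cdot f(x)<0$. Thus $V_0$ is strict, and $\|V_0-V\|_{C^1}=O(\delta)$. We now fix $\delta$.

*Raising it off the axis:* Let $\lambda>0$ and $s_0=\nu/(2\nu+2\lambda)$. Take a smooth $\beta$ with $\beta(s)=s$ for $s\le s_0$, $0<\beta'<1$ on $(s_0,1)$, and $\beta'=0$ on $[1,\infty)$. For $b>0$, put
$$V_\lambda=V_0+b\beta(q_\lambda/b)-b\beta(q_0/b)=V_0+\lambda\chi\|y\|^2,$$
where $\chi=\int_0^1\beta'\big((q_0+s\lambda\|y\|^2)/b\big)\,ds$. The smooth function $\chi$ is nonnegative, equals $1$ near $0$, and vanishes outside $E=\{q_0\le b\}$.

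Given $\lambda$, take $b$ so small that $E\subset\{\|x\|<\delta/4\}$ and $L_fq_\lambda<0$ on $E\setminus\{0\}$. On $E$,
$$L_fV_\lambda=\big(1-\beta'(q_0/b)\big)L_fq_0+\beta'(q_\lambda/b)L_fq_\lambda.$$
Both coefficients are nonnegative. If the first vanishes, then $q_0\le s_0b$, so $q_\lambda\le b/2$ and the second is positive. Hence $V_\lambda$ is strict with quadratic part $q_\lambda$. For fixed $\lambda$, we have $\|V_\lambda-V_0\|_{C^1}=O(\sqrt b)$. With $\eta=\lambda^{-1/2}$, the remainder is
$$V_\lambda-q_\lambda=\lambda\big(\eta^2S^2-(1-\chi)\|y\|^2\big).\tag{4}$$

*Factorization:* Choose smooth even functions $\zeta,g,\xi$ of $t$, with values in $[0,1]$, such that

- $\zeta=1$ for $|t|\le\delta/2$ and $\zeta=0$ for $|t|\ge\delta$;
- $g=0$ for $|t|\le\delta$, $g=1$ for $|t|\ge2\delta$, and $g$ is nondecreasing in $|t|$;
- $\xi=0$ for $|t|\le2\delta$ and $\xi=1$ for $|t|\ge3\delta$.

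Fix a unit vector $e\in\mathbb R^{n-1}$ and set
$$Q=t^2+\eta\|y\|^2,\qquad w=y-\eta\xi Se,\qquad z=(1-\xi^2)S^2\frac{y}{\|y\|^2}.$$
If $\|y\|\le\delta$, then $|t|\ge3\delta$ or $\|x\|<4\delta$, so $(1-\xi^2)S^2=0$. Thus $z$ is smooth and vanishes there. Define
$$h_1=\frac{g\|w\|^2}{tQ},\qquad v=\frac{-(1+g)w+\chi y+\eta^2z}{Q},\qquad u=v+\mu\zeta Jy.$$
These maps are smooth, because each numerator vanishes near the zeros of its denominator. For $h=(h_1,u)$, we get
$$Q\,x\cdot h=g\|w\|^2-(1+g)\,y\cdot w+\chi\|y\|^2+\eta^2(1-\xi^2)S^2.$$
The first two terms add up to $\eta^2\xi^2S^2-\|y\|^2$. For $|t|\le2\delta$, this holds because $\xi=0$ and $w=y$. For $|t|\ge2\delta$, it follows from $g=1$ and (3). Comparing with (4) gives
$$V_\lambda-q_\lambda=(\lambda Qx)\cdot h.$$
The entries of $\lambda Qx$ are cubic forms, so it remains to check the conditions of Lemma 3.

*Condition a) for $|t|\ge\delta/2$:* On this part of $C$ we have $\chi=0$. Hence $v$ does not depend on $b$, and it converges in $C^1$ to $-(1+g)y/t^2$ as $\eta\to0$. For small $\eta$, the symmetric part of $D_yv$ is therefore at most $-I/(2\rho^2)$. The same holds for $D_yu$, whatever $\mu$ is, because $J$ is skew-symmetric. Thus $D_yu$ is invertible and
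$$\|u(t,y)-u(t,y')\|\ge\|y-y'\|/(2\rho^2).\tag{5}$$

*Condition b):* The function $h_1$ vanishes for $|t|\le\delta$ and satisfies $th_1\ge0$. We therefore only need to treat $\delta\le t<t'$ and $t<t'\le-\delta$. For $|t|\ge\delta$, we have $u=v$ and
$$h_1=\frac{g}{(1+g)^2}\,\|u\|^2\,t\Lambda,\qquad\Lambda=\frac{Q}{t^2}\cdot\frac{\|(1+g)w\|^2}{\|(1+g)w-\eta^2z\|^2}.\tag{6}$$
The last quotient is defined to be $1$ for $\|y\|\le\delta$, where $z=0$. For $\|y\|\ge\delta/2$, its denominator stays bounded away from zero as $\eta\to0$. Hence $\Lambda$ is smooth and $t\Lambda\to t$ in $C^1$ on $C\cap\{|t|\ge\delta\}$.

Suppose that $u(t,y)=u(t',y')$. By (5),
$$\|y-y'\|\le2\rho^2\|u(t',y')-u(t,y')\|\le M(t'-t),$$
with $M$ independent of $b$, $\mu$, and small $\eta$. For small $\eta$, it follows that $t\Lambda(t,y)<t'\Lambda(t',y')$. The factor $g/(1+g)^2$ is nonnegative and nondecreasing in $|t|$, and $t\Lambda$ has the sign of $t$. In both cases, (6) gives $h_1(t,y)\le h_1(t',y')$.

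*Conclusion:* The restrictions on $\eta$ involve neither $b$ nor $\mu$. We fix $\eta$, then $b$, and finally $\mu>\max_C\|D_yv\|$. By (2), condition a) then also holds for $|t|\le\delta/2$. Lemma 3 shows that (4) is realizable at width $n$. $\square$

## 5 Obstructions to narrower networks

### 5.1 Width below the state dimension

**Theorem 4.** *i) For every system, some maximal Lyapunov function on $\mathcal D$ is not a uniform limit of functions in $\mathcal V_{n-1}$.*

*ii) For every $\mathcal D$ and $\varepsilon>0$, there is a smooth system satisfying Assumption 1 for which every function in $\mathcal V_{n-1}\cap\mathcal V_{\mathcal D}$ has coverage at most $\varepsilon$.*

*Proof:* The first weight matrix of $\hat V\in\mathcal V_{n-1}$ annihilates a unit vector $e$. By (1), $\hat V$ is a polynomial of degree at most three on each line parallel to $e$.

*Part i):* Take $W=\Phi(U)$ from Lemma 1, with $\Phi(s)=1-\exp(-s)$ and coordinates in which $U=\|x\|^2$ on a ball of radius $2r$. The even part of $s\mapsto\hat V(se)$ is $q_P(e)s^2$. Comparing its values at $s=r$ and $s=2r$ gives
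$$5\max_{\mathcal D}|W-\hat V|\ge4\Phi(r^2)-\Phi(4r^2)>0.$$

*Part ii), the system:* Take a cubic grid of mesh $\ell$ whose walls avoid $0$. In the relative interior of each $(n-1)$-face meeting $\mathcal D^\circ$, make a small open hole contained in $\mathcal D^\circ$. Let the total area of the holes be at most $\ell$. Removing the perforated walls from $\mathcal D^\circ$ leaves a connected open set $\mathcal O$ of full volume. Let $B$ be a small open ball centered at $0$, with closure in $\mathcal O$.

By Vitali's theorem, finitely many disjoint closed balls in $\mathcal O\setminus\{0\}$ fill at least half of the volume of $\mathcal D$. Since $n\ge2$, a diffeomorphism compactly supported in $\mathcal O\setminus\{0\}$ can move all their centers into $B$. By first shrinking each ball towards its center, we obtain such a diffeomorphism that moves the entire balls into $B$. Call its inverse $\Psi$.

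Let $a\ge0$ be smooth and positive exactly on $B$, and let $f$ be the push-forward of $-a(x)x$ by $\Psi$. Then Assumption 1 holds, and $\mathcal R^*_{\mathcal D}=\Psi(B)\subseteq\mathcal O$ has at least half the volume of $\mathcal D$.

*Part ii), the coverage:* For $\hat V\in\mathcal V_{n-1}\cap\mathcal V_{\mathcal D}$, the set $\mathcal R_{\mathcal D}(\hat V)\subseteq\mathcal O$ meets each line parallel to $e$ in at most two intervals. If the line meets no hole, each interval lies in one cell and has length at most $\sqrt n\,\ell$. The remaining lines have a cross-section of area at most $\ell$. With $D=\operatorname{diam}\mathcal D$, Fubini's theorem gives
$$\operatorname{vol}\mathcal R_{\mathcal D}(\hat V)\le\big(2\sqrt n\,D^{n-1}+D\big)\ell.$$
It suffices to take $\ell$ small. $\square$

### 5.2 The parity obstruction

With a monotone activation, the hidden map $H$ of a network of width $n$ is a limit of injections, as observed by Johnson (2019). We combine this with Borsuk's theorem that an odd self-map of a sphere has odd degree (Hatcher, 2002, Proposition 2B.6). For later use, we allow forms of any degree.

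**Lemma 4.** *Let $\psi$ be monotone and $R=c_0+c\cdot H$, where $H$ is the hidden map of a perceptron of width $n$ and $c_0,\dots,c_n$ are forms of degree $d$. For nonzero reals $r<s$, define*
$$\Delta_{r,s}(\theta)=\frac{R(s\theta)}{s^d}-\frac{R(r\theta)}{r^d},\qquad\theta\in\mathbb S^{n-1}.$$
*Call the pair $(r,s)$ positive if $\Delta_{r,s}>0$ on the whole sphere, and negative if $\Delta_{r,s}<0$ on the whole sphere.*

*i) If $n$ is odd, a positive pair and a negative pair cannot both exist.*

*ii) If $d$ is even, no pair is positive or negative.*

*Proof:* Perturb the weight matrices to make them invertible, and add a small multiple of the identity to $\psi$ to make it strictly monotone. A small enough perturbation preserves the signs of any two given pairs. We may therefore assume that $H$ is injective.

For all reals $r<s$, the map $\Sigma_{r,s}(\theta)=H(s\theta)-H(r\theta)$ then takes values in $\mathbb R^n\setminus\{0\}$. Its degree $k$ does not depend on $(r,s)$, because the set $\{r<s\}$ is connected. The map $\Sigma_{-1,1}$ is odd, so $k$ is odd.

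By homogeneity,
$$\Delta_{r,s}(\theta)=c(\theta)\cdot\Sigma_{r,s}(\theta).$$
For a positive pair, the straight-line homotopy from $c$ to $\Sigma_{r,s}$ avoids $0$, so $c|_{\mathbb S^{n-1}}$ has degree $k$. For a negative pair, $c$ is likewise homotopic to $-\Sigma_{r,s}$ and has degree $(-1)^nk$. Since $k\ne0$, this proves i).

If $d$ is even, then $c$ is an even map. Its degree is even, because the preimages of a regular value of $c/\|c\|$ come in antipodal pairs. It cannot equal $\pm k$, which proves ii). $\square$

**Theorem 5.** *Let $n$ be odd and $\psi$ monotone. For every system and every $\kappa\ge1$, there is a maximal Lyapunov function $W:\mathcal D\to[0,1]$ such that*
$$\max_{\mathcal D}|W-\hat V|>\tfrac1{100}$$
*for all $\hat V\in\mathcal V_n(P)$ and all $P\in\mathcal P$ with condition number at most $\kappa$.*

*Proof:* Take $U$ from Lemma 1 and coordinates in which $U=\|x\|^2$ on a closed ball of radius $b$. The change of coordinates multiplies condition numbers by at most a fixed factor, which we absorb into $\kappa$. Let $a=b/(4\sqrt\kappa)$. Choose $\Phi$ so that $W=\Phi(U)$ equals $0.01$, $0.4$, and $0.5$ on the spheres of radii $a/2$, $a$, and $b$, respectively.

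Suppose that $|W-\hat V|\le0.01$. We apply Lemma 4 to $R=\hat V-q_P$, for which
$$\frac{R(r\theta)}{r^3}=\frac{\hat V(r\theta)}{r^3}-\frac{q_P(\theta)}{r}.\tag{7}$$
The pair $(a/2,a)$ is positive, since $a^3\Delta_{a/2,a}\ge0.39-8\cdot0.02>0$.

If $b^2q_P>1$ on all of $\mathbb S^{n-1}$, then $b^3\Delta_{-b,b}\le1.02-2<0$. Otherwise, the bound on the condition number gives $q_P\le\kappa/b^2=1/(16a^2)$ on $\mathbb S^{n-1}$. Since $b\ge4a$, we then have
$$a^3\Delta_{a,b}\le\tfrac{0.51}{64}-0.39+\tfrac1{16}<0.$$
In both cases there is a negative pair, which contradicts Lemma 4. $\square$

**Remark 1.** One may take $\Phi(s)=s$ near $0$. The obstruction therefore persists when the prescribed $P$ is the exact Hessian of the target. It also applies to the clipped network $\min(1,\hat V)$, since the proof only uses points where $W\le\frac12$.

Theorems 2 to 5 answer both problems.

**Corollary 1.** *For every system of dimension $n\ge2$, the family $\mathcal V_N$ is universal if and only if $N\ge n$. For even $n$, the same holds for every $\mathcal V_N(P)$. For odd $n$ and monotone $\psi$, the family $\mathcal V_N(P)$ is universal if and only if $N\ge n+1$.*

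## 6 Consequences and Discussion

### 6.1 Certified regions in odd dimension

With $P$ prescribed, the obstruction restricts the shape of the certified region but not its volume. Both statements use the following sufficient condition.

**Lemma 5.** *Let $n$ be odd, and let $R$ be smooth and vanish near $0$. If $\phi(t)=R(t,0)/t^3$ is monotone on $[-\rho,\rho]$, then $R$ is realizable at width $n$.*

*Proof:* Replacing $R$ by $-R$ if necessary, assume that $\phi$ is nondecreasing. Let $F=R/\|x\|^2$ and $v=\int_0^1(\nabla_yF)(t,sy)\,ds$. Then $F=t\phi(t)+y\cdot v$, so $R=\|x\|^2x\cdot(\phi(t),v+\mu Jy)$. For large $\mu$, apply (2) and Lemma 3. $\square$

**Proposition 2.** *Let $n$ be odd, $\psi$ monotone, and $0<r<s$ with $\{q_P\le s^2\}\subseteq\mathcal D$. If $\hat V\in\mathcal V_n(P)$ is nonnegative on $\{q_P=s^2\}$, then*
$$\max_{q_P(x)=r^2}\hat V(x)\ge r^2\Big(1-\frac rs\Big),\tag{8}$$
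*and this bound is sharp. In particular, if $\{q_P\le27/4\}\subseteq\mathcal D$, no function in $\mathcal V_n(P)\cap\mathcal V_{\mathcal D}$ certifies the whole ellipsoid $\{q_P\le3\}$.*

*Proof:* Choose coordinates with $q_P=\|x\|^2$ and let $R=\hat V-q_P$. If (8) fails, then (7) gives $R(r\theta)/r^3<-1/s\le R(s\theta)/s^3$ for all $\theta$. Thus $(r,s)$ is positive and $(-r,r)$ is negative, which contradicts Lemma 4.

For sharpness, apply Lemma 5 to $R=-\|x\|^3\phi(\|x\|)$, where $\phi$ is smooth, odd, nondecreasing, zero near $0$, and equal to $1/s'$ on $[r,\infty)$. Then let $s'\downarrow s$. The last assertion is the case $r^2=3$, $s^2=27/4$, for which the right-hand side of (8) equals $1$. $\square$

**Proposition 3.** *For every system and every $P\in\mathcal P$, the family $\mathcal V_n(P)\cap\mathcal V_{\mathcal D}$ contains functions with coverage arbitrarily close to $1$.*

*Proof:* For even $n$, this follows from Theorem 2. Let $n\ge3$ be odd and $q_P=\|x\|^2$. Take a compact $K\subset\mathcal R^*_{\mathcal D}$ of nearly full volume. Lemma 1 gives a strict $V$ with quadratic part $q_P$ and $V<1$ on $K$. Choose $r>0$ such that the closed ball of radius $4r$ lies in $\mathcal D^\circ$ and $V=\|x\|^2<1$ on it.

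*Discarding two rays:* Let $Z=\{(t,0)\mid|t|\ge r\}$, and apply Theorem 1 with $\mathcal O=\mathcal D^\circ\setminus Z$. The set $\mathcal R^*_{\mathcal D}\setminus\Omega$ lies in the backward orbit of $Z$. This orbit is a locally Lipschitz image of a two-dimensional set, so it has zero volume. After removing an arbitrarily small volume from $K$, we may assume that $K\subset\Omega$. A suitable nondecreasing function of $U$, extended by $1$, is then a smooth $Y:\mathbb R^n\to[0,1]$ with $Y=0$ on $K$, $Y=1$ on $Z$, and $L_fY\le0$.

*Prescribing the values on the axis:* Let $\phi$ be smooth, odd, nondecreasing, and zero on $[0,r]$, with $(2r)^3\phi(2r)>2$. Let $\Lambda$ be smooth and nondecreasing, equal to $s^3\phi(s)$ on $[0,3r]$, and constant on $[4r,\infty)$. The product $Y\Lambda(\|x\|)$ is nonnegative and nonincreasing along trajectories. Hence $V_1=V+Y\Lambda(\|x\|)$ is strict. On the axis, $V_1=t^2+t^3\phi(t)$ for $|t|\le3r$, and $V_1>2$ for $|t|\ge2r$.

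Take a smooth cutoff $\chi$ supported in $\{V_1>2,\ |t|>2r\}$ and equal to $1$ on $\{(t,0)\mid3r\le|t|\le\rho\}$. Put
$$V_2=(1-\chi)V_1+\chi\,\big(t^2+t^3\phi(t)\big).$$
This function exceeds $2$ on the support of $\chi$, so it is strict. It equals $V$ on $K$, and its remainder satisfies the hypothesis of Lemma 5. Lemma 2 completes the proof. $\square$

### 6.2 Remainders of other orders

It is natural to ask whether the gain of one neuron over plain perceptrons is specific to cubic monomials. Let $\mathcal T_{N,d}$ be the set of functions $c_0+c\cdot H$ as in (1), with forms of degree $d\ge1$.

**Theorem 6.** *Let $\psi$ be monotone. The least $N$ for which $\mathcal T_{N,d}$ is uniformly dense in $\{R\in C(\mathcal D)\mid R(0)=0\}$ is $n$ if $n$ is even and $d$ is odd, and $n+1$ otherwise.*

*Proof:* Smooth functions $R$ that vanish near $0$ are dense in this space. For odd $d$, repeat the proof of Theorem 2 with $c=\|x\|^{d-1}x$ and $v=Rx/\|x\|^{d+1}$. For even $d$, apply Proposition 1 to the embedding $h(x,z)=(x,z+R(x)/\|x\|^d)$ of $\mathcal D\times[-1,1]$, and use $R(x)=(0,\|x\|^d)\cdot h(x,0)$. This proves the upper bounds.

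For the lower bounds, choose $R$ such that $R/\|x\|^d$ equals $0$, $1$, and $0$ on three spheres in $\mathcal D$ of radii $r_1<r_2<r_3$. For any sufficiently close approximation, $(r_1,r_2)$ is positive and $(r_2,r_3)$ is negative. This is impossible at width less than $n$, since every $\Delta_{r,s}$ vanishes in a direction annihilated by the first weight matrix. By Lemma 4, it is also impossible at width $n$ when $n$ is odd or $d$ is even. $\square$

### 6.3 Examples

For the three planar systems studied by Barreau and Bastianello (2024), two neurons per layer suffice for any admissible $P$. For their ten-dimensional system, ten suffice. The proof of Theorem 2 also shows that the $220$ outputs of that network can be replaced by $10$, using the parameterization $q_P(x)+\|x\|^2\,x\cdot h(x)$.

To see the effect of parity, take $\dot x=-x$ on the Euclidean unit ball, with $P=14I$ and $\psi=\tanh$. In dimensions $2$ and $4$, networks of width $n$ certify every smaller concentric ball. In dimension $3$, Proposition 2 shows that no network of width $3$ certifies the ball of radius $2/3$, whatever its depth. Its coverage can nevertheless approach 100%, so a sampled coverage test may miss the defect. Scaling $P$ down removes the defect in this example, but no scaling removes the obstruction of Theorem 5.

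## 7 Conclusion and Perspectives

We showed that the minimum width of universal Taylor Lyapunov networks equals the state dimension. For monotone activations, prescribing the quadratic term costs no width in even dimension and exactly one neuron in odd dimension.

Two questions remain open. Firstly, for odd $n$, prescribed $P$, and a nonmonotone activation, our results only place the minimum width in $\{n,n+1\}$. Secondly, the results concern expressiveness. They do not bound the depth or the weights, and they do not show that training finds the networks constructed here.

## Appendix A. Proof of Proposition 1

Let $\mathcal N$ be the set of perceptrons $\mathbb R^N\to\mathbb R^N$ of width $N$. It is closed under composition and under composition with affine maps. Let $\mathfrak g$ be the set of smooth vector fields $X$ on $\mathbb R^N$ such that, for every closed ball $B$,
$$\operatorname{dist}_{C^1(B)}(\mathrm{id}+sX,\mathcal N)=o(|s|)\quad\text{as }s\to0.$$
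Composing approximations shows that $\mathfrak g$ is a vector space. It is invariant under linear changes of coordinates and closed under $C^1$ convergence on compact sets.

*First fields:* Since $\psi$ is not affine, there is $b$ with $\psi'(b)\psi''(b)\ne0$. In $C^1$ on bounded intervals,
$$\psi_s(z):=\frac{\psi(b+sz)-\psi(b)}{s\psi'(b)}=z+s\,\frac{\psi''(b)}{2\psi'(b)}\,z^2+o(|s|).$$
Thus all affine maps are limits of elements of $\mathcal N$, and all affine fields lie in $\mathfrak g$. The layer $(\psi_s(x_1),\psi_{s^2}(x_2),\dots,\psi_{s^2}(x_N))$ shows that $x_1^2\partial_1\in\mathfrak g$.

*Flows and brackets:* Let $X\in\mathfrak g$, and suppose that its flow $e^{\tau X}$ is defined on a compact set $K$. Choose a ball $B$ containing the corresponding trajectories in its interior, and $F_m\in\mathcal N$ with $F_m=\mathrm{id}+(\tau/m)X+o(1/m)$ in $C^1(B)$. Up to an error $o(1/m)$, uniform for bounded $Z$, the map $(x,Z)\mapsto(F_m(x),DF_m(x)Z)$ is the Euler step for
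$$\dot x=X(x),\qquad\dot Z=DX(x)Z.$$
By the discrete Gronwall inequality, the $m$-th iterate of $F_m$ converges to $e^{\tau X}$ in $C^1(K)$.

For $X,Y\in\mathfrak g$ and small $s>0$, the commutator of their flows at time $\sqrt s$ is therefore a limit of elements of $\mathcal N$ on any given ball. It equals $\mathrm{id}+s[X,Y]+O(s^{3/2})$ in $C^1$ there. Exchanging $X$ and $Y$ gives the opposite sign, so $[X,Y]\in\mathfrak g$.

*All fields:* For $k\ge1$,
$$[x_1^2\partial_1,x_1^k\partial_2]=kx_1^{k+1}\partial_2,\qquad[x_1^k\partial_2,x_2^2\partial_2]=2x_1^kx_2\partial_2,$$
$$[x_1^k\partial_2,x_2\partial_1]=x_1^k\partial_1-kx_1^{k-1}x_2\partial_2.$$
These identities show in turn that $x_1^k\partial_2$, $x_1^kx_2\partial_2$, and $x_1^k\partial_1$ lie in $\mathfrak g$ for all $k$. Powers of linear forms span the polynomials, so linear invariance gives $p\,\partial_1\in\mathfrak g$ for every polynomial $p(x_2,\dots,x_N)$. Since $[p\,\partial_1,x_1^{k+1}\partial_1]=(k+1)p\,x_1^k\partial_1$, the space $\mathfrak g$ contains all polynomial fields. Being closed, it contains all smooth fields.

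*Embeddings:* An embedding $h$ of $C$ is a diffeomorphism from a convex open neighborhood of $C$ onto its image. After composing with affine maps, we may assume that $0\in C$, $h(0)=0$, and $Dh(0)=I$. Then $h_\tau(x)=h(\tau x)/\tau$, with $h_0=\mathrm{id}$, is a smooth isotopy of this neighborhood for $\tau\in[0,1]$.

Cut off its velocity field outside a neighborhood of the compact set $\{(\tau,h_\tau(x))\mid\tau\in[0,1],\ x\in C\}$. This gives a smooth, compactly supported, time-dependent field $X_\tau$ whose time-one map equals $h$ on $C$. Each map $e^{X_{j/m}/m}$ is a limit of elements of $\mathcal N$, and equals $\mathrm{id}+X_{j/m}/m+O(m^{-2})$ in $C^1$, uniformly in $j$. By the same Gronwall argument, the composition of these maps for $j=0,\dots,m-1$ converges to $h$ in $C^1(C)$. $\square$
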